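\documentclass{article}

\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbRn}{\mathbb{R}^n}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\title{A Frostman-type Theorem for Lipschitz Images of Cubes and the Existence of Newton Quasi-Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
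\maketitle

\begin{abstract}
  Pinta's Newton-type method for $\bbRn$-valued equations on a metric space
  relies on maps that have a quasi-inverse. Such maps exist exactly when the
  space is a Lipschitz image of $\bbRn$, and we characterize Lipschitz images in
  terms of measures. Suppose that a metric space has diameter one, and that every
  finitely supported probability measure on it gives mass at least $\delta > 0$ to some
  $1$-Lipschitz image of a subset of ${[0,1]}^n$. We prove that the whole space is a
  $C_n\delta^{-1/n}$-Lipschitz image of a subset of ${[0,1]}^n$. For the largest
  admissible $\delta$ this bound is sharp up to a factor depending on $n$. No doubling
  or curvature assumption is needed. It follows that a complete separable metric
  space is a Lipschitz image of a subset of $\bbRn$ if and only if it carries no
  purely $n$-unrectifiable probability measure. For $n \ge 2$ we also compute the best
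  Lipschitz constant, up to a factor depending on $n$, for all real trees and all
  bounded ultrametric spaces. These results determine which separable Hadamard
  spaces admit quasi-inverses.
\end{abstract}

\section{Introduction}
Averaging phylogenetic trees and planning the motion of robots lead to
optimization problems on metric spaces that are not manifolds. The available
algorithms include proximal splitting~\cite{Bac14}, cutting planes on the cells
of a cubical complex~\cite{GooLewLopNic24}, and descent along
geodesics~\cite{LukPinYan26}. In~\cite{Pin25}, Pinta proposed a Newton-type method
for equations $F(x) = 0$, where $F$ maps a quasi-metric space to $\bbRn$. The role of
an invertible Jacobian is played there by an \emph{inversely compatible} map, and
the Newton step is taken with its \emph{quasi-inverse}. The worked example
of~\cite{Pin25} is a finite binary tree, on which the quasi-inverse is built by hand.
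This leaves the question of which spaces have such maps at all.

A short argument, given in Proposition~\ref{prop:quasi-inverse}, shows that they
exist exactly on the Lipschitz images of $\bbRn$. Bounded ones exist exactly on the
Lipschitz images of ${[0,1]}^n$. The question is thus the $n$-dimensional traveling
salesman problem: which metric spaces can be covered by a single Lipschitz image
of a cube?

For $n = 1$ the answer is classical. By Wa\.zewski's theorem, a compact connected
metric space is a Lipschitz curve if and only if it has finite length,
see~\cite{AlbOtt17}. Jones~\cite{Jon90} and Okikiolu~\cite{Oki92} described the
subsets of such curves in Euclidean space. For $n \ge 2$, the theory of uniform
rectifiability of David and Semmes~\cite{DavSem93}, extended to metric spaces by Bate,
Hyde and Schul~\cite{BatHydSch23}, concerns Ahlfors regular sets in which a fixed
proportion of every ball lies in a Lipschitz image. Azzam and
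Schul~\cite{AzzSch18} compared Hausdorff measure with sums of flatness coefficients.
Sufficient conditions for covering an entire metric space were found by Balka and
Keleti~\cite{BalKel24}, whose theorem applies to compact spaces of upper box
dimension less than $n$, and by Badger and Schul~\cite{BadSch25}, who pack cubes
according to the branching numbers of a tree of sets. We know of no earlier
necessary and sufficient condition for $n \ge 2$, even for trees.

Our main result, Theorem~\ref{thm:main}, is a duality theorem that holds for every
bounded metric space $X$ and every $n$. Normalize the diameter to be one, and call a
subset of $X$ a patch if it is a $1$-Lipschitz image of a subset of ${[0,1]}^n$. Let $L$
be the least Lipschitz constant of a map from a subset of ${[0,1]}^n$ onto $X$. Then,
up to factors depending only on $n$,
\begin{equation*}
  L^{-n} \asymp \inf_{\mu}\ \max_{A \text{ a patch}}\ \mu(A),
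\end{equation*}
where $\mu$ ranges over the finitely supported probability measures on $X$. As in
Frostman's lemma, the only obstruction to an efficient covering is a measure that
is small on every covering set. For a finite space, the usual rounding of a
fractional cover gives this with a loss of $\log \#X$. The content of the theorem is
that there is no such loss.

Two kinds of consequences follow. The first is a dichotomy,
Theorem~\ref{thm:dichotomy}: a complete separable metric space either is a Lipschitz
image of a subset of $\bbRn$, or carries a probability measure that vanishes on all
such images. The second consists of explicit criteria for $n \ge 2$, which become
accessible because only half of a given measure has to be covered. For a rooted
real tree $T$, Theorem~\ref{thm:tree} gives
\begin{equation*}
  L \asymp \sup_\mu \int_T {\mu(T_x)}^{1 - 1/n}\,dx,
\end{equation*}
where $T_x$ is the part of the tree beyond $x$. The integral is the cost of branched
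transport at its critical exponent, see~\cite{Xia03,BerCasMor09}. For every bounded
metric space, Theorem~\ref{thm:entropy} bounds $L$ by a functional from the theory
of majorizing measures~\cite{Tal90}, and hence by an entropy integral. The first of these
bounds is two-sided for ultrametric spaces, and the second recovers the box
dimension criterion of~\cite{BalKel24} for cubes.

The proof of the main theorem rests on an attachment inequality,
Theorem~\ref{thm:attachment}. It allows any number of sets, of any sizes, to be added
to a given parametrization at the price of a constant factor in volume. To make
room for them we use power diagrams with prescribed volumes~\cite{AurHofAro98},
together with Minty's observation~\cite{Min62} that the identity plus a monotone map
is expanding. The lower bound for trees adapts the volume argument of B\u{a}doiu,
Chuzhoy, Indyk and Sidiropoulos~\cite{BadChuIndSid06} for embeddings of ultrametrics.
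The upper bound uses the standard Lipschitz truncation by a maximal function, as
in~\cite{Haj96}.

The rest of this section fixes the notation. The second section relates
quasi-inverses to Lipschitz images, and the third proves the attachment
inequality. The fourth section contains the main theorem and the dichotomy, and
the fifth derives the explicit criteria. The sixth section returns to
quasi-inverses and works out the infinite binary tree. The last section discusses
limitations.

\subsection{Definitions and Basic Properties}
We fix an integer $n \ge 1$. The letter $C$ denotes constants that depend only on $n$ and
may change from line to line. On $\bbRn$ we write $\|\cdot\|$ for the Euclidean norm,
$|\cdot|$ for the maximum norm, and $\vol$ for Lebesgue measure. Balls and Lipschitz
constants refer to the maximum norm, and all cubes are parallel to the axes. In a
metric space $(X, d)$, open and closed balls are denoted by $B_r(x)$ and $B_r[x]$, and
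$d(A, B)$ is the infimum of the distances between points of $A$ and points of $B$.

\begin{definition}[Layouts]
  A \emph{layout of side $s$} of a metric space $X$ is a map $g$ from $X$ to a closed
  cube of side $s$ in $\bbRn$ such that
  \begin{equation*}
    \forall x, y \in X,\quad |g(x) - g(y)| \ge d(x, y).
  \end{equation*}
  The \emph{layout volume} $V(X) \in [0, \infty]$ is the infimum of $s^n$ over all layouts of
  $X$. We set $V(\emptyset) = 0$.
\end{definition}

\begin{remark}
  The inverse of a layout is a $1$-Lipschitz surjection, and any right inverse of a
  $1$-Lipschitz surjection from a subset of a cube is a layout. Hence ${V(X)}^{1/n}$ is
  the number $L$ from the introduction.
\end{remark}

A \emph{Hadamard space} is a complete CAT(0) space. We will use the theorem of Lang
and Schroeder~\cite{LanSch97} that every Lipschitz map from a subset of $\bbRn$ to a
Hadamard space has a Lipschitz extension to $\bbRn$.

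\begin{lemma}\label{lem:basic}
  Let $X$ be a nonempty metric space and $A, B \subseteq X$.
  \begin{enumerate}[(a)]
  \item $V(X)$ is the supremum of $V$ over the finite subsets of $X$. If it is finite,
    then $X$ has a layout of side ${V(X)}^{1/n}$.
  \item ${(\diam X)}^n \le V(X)$, and $V(f(A)) \le \lambda^n V(A) \le \lambda^n V(X)$ for every
    $\lambda$-Lipschitz map $f$ on $A$, $\lambda > 0$.
  \item $V(\overline{A}) = V(A)$.
  \item ${V(A \cup B)}^{1/n} \le {V(A)}^{1/n} + {V(B)}^{1/n} + \diam(A \cup B)$.
  \item If $X$ is complete and $V(X) < \infty$, then $X$ is a Lipschitz image of a compact
    subset of ${[0,1]}^n$. If $X$ is also a Hadamard space, it is a Lipschitz image of
    ${[0,1]}^n$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The maps from $X$ to a fixed cube form a compact set in the product topology, and
  each pair of points imposes a closed condition. This gives (a). Part (b) follows
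  by composing a layout with a right inverse of $f$. For every $\varepsilon > 0$, a finite subset
  of $\overline{A}$ is a $(1 + \varepsilon)$-Lipschitz image of a finite subset of $A$, which gives
  (c). For (d), place the two cubes side by side with a gap of $\diam(A \cup B)$. For (e),
  extend the inverse of a layout to the closure of its domain, and then apply the
  theorem of Lang and Schroeder.
\end{proof}

\begin{definition}[Purely Unrectifiable Measures]
  A Borel measure on $X$ is \emph{purely $n$-unrectifiable} if it vanishes on every
  closed set $A$ with $V(A) < \infty$.
\end{definition}

By Lemma~\ref{lem:basic}(c), this says that every Lipschitz image of a subset of
$\bbRn$ is a null set. Absolute continuity with respect to Hausdorff measure is not
required.

\section{Algebraic Constructs}
A quasi-metric $\dist$ satisfies the axioms of a metric except possibly symmetry.
The following notion combines Definitions~2.1 and~2.2 of~\cite{Pin25}.

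\begin{definition}[Inversely Compatible Maps]
  Let $(\bbM, \dist)$ be a quasi-metric space. A map $H: \bbM \times \bbM \to \bbRn$ that
  vanishes on the diagonal is \emph{inversely compatible} if there are $m \ge 0$ and a
  \emph{quasi-inverse} $H^-: \bbM \times \bbRn \to \bbM$ such that, for all $x, y \in \bbM$ and
  $v, w \in \bbRn$, we have $H^-(x, 0) = x$ and
  \begin{equation}\label{eq:compatible}
    \dist(H^-(x, v), H^-(y, w)) \le m\|v - w - H(x, y)\|.
  \end{equation}
\end{definition}

The Newton-type step of~\cite{Pin25} is $x \mapsto H^-(x, -F(x))$, with $H$ taken from a
Newton differential of $F$. It is therefore defined only on spaces that have an
inversely compatible map. These spaces have a simple geometric description.

\begin{proposition}\label{prop:quasi-inverse}
  Let $\bbM$ be a nonempty quasi-metric space, and let
  $d(x, y) = \max\{\dist(x, y), \dist(y, x)\}$. There is an inversely compatible map
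  $\bbM \times \bbM \to \bbRn$ if and only if $(\bbM, d)$ is a Lipschitz image of $\bbRn$. There is
  a bounded one if and only if $(\bbM, d)$ is a Lipschitz image of ${[0,1]}^n$.
\end{proposition}
\begin{proof}
  Let $H$ be inversely compatible, fix $x \in \bbM$, and put $\varphi = H^-(x, \cdot)$. Taking
  $y = x$ in~\eqref{eq:compatible} shows that $\varphi$ is Lipschitz for $d$. Taking
  $v = H(x, y)$ and $w = 0$ shows that $\varphi(H(x, y)) = y$. Hence $\varphi$ is onto, and if $H$ is
  bounded then $\varphi$ maps some cube onto $\bbM$.

  Conversely, let $\varphi: \bbRn \to \bbM$ be a Lipschitz surjection with a right inverse $g$.
  Then
  \begin{equation*}
    H(x, y) = g(y) - g(x),\qquad H^-(x, v) = \varphi(g(x) + v)
  \end{equation*}
  satisfy the definition. If $\varphi$ is given on a cube, we extend it by the nearest
  point projection and choose $g$ with values in the cube, so that $H$ is bounded.
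\end{proof}

From now on we work with metric spaces.

\section{Calculus of Layouts}
When $n = 1$, a new set is added to a layout by cutting the interval and inserting
another one. When $n \ge 2$, cutting along hyperplanes costs the sum of the side
lengths, whereas we can afford only the sum of the volumes. We first make room of
the right volume, without control of its shape.

\begin{lemma}\label{lem:spread}
  Let $y_1, \dots, y_N$ lie in a cube of side $s$, and let $v_1, \dots, v_N > 0$. There are
  disjoint Borel sets $P_1, \dots, P_N$ in a cube of side ${(\sum_i v_i)}^{1/n} + \sqrt{n}\,s$
  such that $\vol P_i = v_i$ and
  \begin{equation*}
    \forall z \in P_i, z' \in P_j,\quad |z - z'| \ge |y_i - y_j|.
  \end{equation*}
\end{lemma}
\begin{proof}
  We may assume that the $y_i$ are distinct, since equal points can be merged and
  their common set divided afterwards. Let $Q$ be a cube of volume $\sum_i v_i$. As
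  in~\cite{AurHofAro98}, consider
  \begin{equation*}
    \Phi(w) = \int_Q \max_i (\langle z, y_i \rangle + w_i)\,dz - \sum_i v_i w_i,\qquad w \in \bbR^N.
  \end{equation*}
  This continuous function does not change when a constant is added to all the $w_i$.
  On the set where $\max_i w_i = 0$ it is at least $\sum_i v_i|w_i|$ minus a constant. It
  therefore has a minimizer $w$. Let $D_i$ be the set of $z \in Q$ at which $i$ is the only
  maximizing index. Ties occur on a null set, so $\partial_i\Phi(w) = \vol D_i - v_i$, and
  hence $\vol D_i = v_i$.

  Put $P_i = D_i + \sqrt{n}\,y_i$. For $z \in D_i$ and $z' \in D_j$ we have
  $\langle z - z', y_i - y_j \rangle \ge 0$, and so
  \begin{equation*}
    |z - z' + \sqrt{n}(y_i - y_j)| \ge \frac{1}{\sqrt{n}}\|z - z' + \sqrt{n}(y_i - y_j)\|
    \ge \|y_i - y_j\| \ge |y_i - y_j|.
  \end{equation*}
  In particular, the sets $P_i$ are disjoint.
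\end{proof}

The sets $P_i$ may be too thin to contain large cubes. This does no harm when the
sets to be inserted are separated by their own diameters, because their layouts
can then be cut up.

\begin{lemma}\label{lem:separated}
  Let $X = X_1 \cup \dots \cup X_N$ be a metric space, let $y_1, \dots, y_N$ lie in a cube of side
  $s$, and let $r_j > 0$ satisfy $\diam X_j \le r_j$. Assume that
  \begin{equation*}
    \forall i \ne j,\ \forall x \in X_i, x' \in X_j,\quad |y_i - y_j| \ge \max\{r_i, r_j, d(x, x')\}.
  \end{equation*}
  Then $V(X) \le C\big(s^n + \sum_j (V(X_j) + r_j^n)\big)$.
\end{lemma}
\begin{proof}
  We may assume that the $X_j$ are nonempty and disjoint and that
  $s_j = {V(X_j)}^{1/n}$ is finite. Cover the cube of an optimal layout of $X_j$ by
  $N_j = {(\lfloor s_j/r_j \rfloor + 1)}^n$ disjoint half-open cubes of side $r_j$, which we call
  tiles. Apply Lemma~\ref{lem:spread} with
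  \begin{equation*}
    v_j = N_j{(2r_j)}^n \le 2^n{(s_j + r_j)}^n.
  \end{equation*}
  The open balls of radius $r_j$ around a maximal $r_j$-separated subset of $P_j$ cover
  $P_j$, so this subset has at least $N_j$ points. Assign distinct points $z$ of it to the
  tiles of $X_j$, and translate each tile so that its center is $2z$.

  Distances within a tile are unchanged. Let $x \in X_i$ and $x' \in X_j$ lie in different
  tiles, with assigned points $z$ and $z'$. Whether or not $i = j$, we have
  $|z - z'| \ge \max\{r_i, r_j, d(x, x')\}$. The new positions of $x$ and $x'$ are therefore at
  distance at least
  \begin{equation*}
    2|z - z'| - \frac{r_i + r_j}{2} \ge |z - z'| \ge d(x, x').
  \end{equation*}
  We have obtained a layout of side $2{(\sum_j v_j)}^{1/n} + 2\sqrt{n}\,s + \max_j r_j$.
\end{proof}

To remove the separation assumption, we choose random points in the sets $P_i$. Most
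of the volume then becomes separated, and the rest is handled by induction.

\begin{proposition}\label{prop:insertion}
  There are constants $a$ and $b$, depending only on $n$, with the following property.
  Let $X = X_1 \cup \dots \cup X_N$ be a metric space, let $y_1, \dots, y_N$ lie in a cube of side
  $s$, and let $s_i > 0$ satisfy $V(X_i) \le s_i^n$. Assume that
  \begin{equation}\label{eq:insertion}
    \forall i \ne j,\ \forall x \in X_i, x' \in X_j,\quad d(x, x') \le |y_i - y_j| + s_i + s_j.
  \end{equation}
  Then $V(X) \le a s^n + b\sum_i s_i^n$.
\end{proposition}
\begin{proof}
  We use induction on $N$, the case $N = 0$ being trivial. The constants $a$, $b$ and an
  auxiliary constant $K \ge 1$ are chosen at the end. Order the sets so that
  $s_1 \ge \dots \ge s_N$, and write $m = \sum_i s_i^n$.

  Apply Lemma~\ref{lem:spread} with $v_i = Ks_i^n$, and choose $z_i \in P_i$ independently
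  and uniformly at random. Call $i$ \emph{crowded} if $|z_i - z_j| < s_j$ for some $j < i$.
  Since the $P_i$ are disjoint,
  \begin{equation*}
    \bbE\sum_{i \text{ crowded}} s_i^n
    \le \sum_j \bbE\sum_{i > j} s_i^n\,\frac{\vol(P_i \cap B_{s_j}(z_j))}{Ks_i^n}
    \le \sum_j \frac{{(2s_j)}^n}{K} = \frac{2^n m}{K}.
  \end{equation*}
  Fix points $z_i$ for which the sum over the crowded indices is at most $2^n m/K$.
  Because $|z_i - z_j| \ge |y_i - y_j|$, inequality~\eqref{eq:insertion} also holds with
  the points $z_i$ in place of the points $y_i$.

  Next, go through the indices in increasing order. If there is a leader $j < i$ with
  $|z_i - z_j| < s_j$, make $i$ a \emph{follower} of one such $j$. Otherwise make $i$ a
  \emph{leader}. For a leader $j$, let $Z_j$ be the union of the sets $X_i$ over its
  followers, let $m_j$ be the sum of $s_i^n$ over its followers, and let
  $Y_j = X_j \cup Z_j$. Followers are crowded, so
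  \begin{equation}\label{eq:followers}
    \sum_{j \text{ leader}} m_j \le \frac{2^n m}{K}.
  \end{equation}

  A leader $j$ has fewer than $N$ followers, and their points $z_i$ lie in a cube of side
  $2s_j$. The induction hypothesis gives $V(Z_j) \le a{(2s_j)}^n + bm_j$. Moreover
  $\diam Y_j \le 4s_j$ by~\eqref{eq:insertion} and Lemma~\ref{lem:basic}(b), so
  Lemma~\ref{lem:basic}(d) yields
  \begin{equation}\label{eq:groups}
    V(Y_j) \le 2^n\big({(5s_j)}^n + a{(2s_j)}^n + bm_j\big).
  \end{equation}
  Distinct leaders $j$ and $k$ satisfy $|z_j - z_k| \ge \max\{s_j, s_k\}$. For $x \in Y_j$ and
  $x' \in Y_k$ it follows that
  \begin{equation*}
    d(x, x') \le |z_j - z_k| + 2s_j + 2s_k \le 5|z_j - z_k|.
  \end{equation*}
  Thus Lemma~\ref{lem:separated} applies to the sets $Y_j$, with the points $5z_j$ and
  the numbers $r_j = 5s_j$. These points lie in a cube of side
  $5{(Km)}^{1/n} + 5\sqrt{n}\,s$. Using~\eqref{eq:followers} and~\eqref{eq:groups} we obtain
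  \begin{equation*}
    V(X) \le C_1\Big(s^n + Km + am + \frac{bm}{K}\Big),
  \end{equation*}
  where $C_1 \ge 1$ depends only on $n$, and not on $a$, $b$ or $K$. The choice $a = C_1$,
  $K = 2C_1$ and $b = 2C_1(K + a)$ closes the induction.
\end{proof}

The proposition has the following intrinsic form.

\begin{theorem}[Attachment Inequality]\label{thm:attachment}
  There is $C_0 \ge 2$, depending only on $n$, such that all nonempty subsets
  $X_0, \dots, X_N$ of a metric space satisfy
  \begin{equation*}
    V(X_0 \cup \dots \cup X_N) \le C_0\Big(V(X_0) + \sum_{i=1}^N \big(V(X_i) + {d(X_i, X_0)}^n\big)\Big).
  \end{equation*}
\end{theorem}
\begin{proof}
  Assume that the right-hand side is finite. Let $g$ be an optimal layout of $X_0$, let
  $S \subseteq X_0$ be finite, and let $\varepsilon > 0$. For $i \ge 1$ put
  $s_i = {V(X_i)}^{1/n} + d(X_i, X_0) + \varepsilon$. There is $p_i \in X_0$ with
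  $X_i \subseteq B_{s_i}[p_i]$, and we set $y_i = g(p_i)$. Add to this family the singletons
  $\{p\}$, $p \in S$, each with the point $g(p)$ and the size $\varepsilon$. The triangle inequality
  gives~\eqref{eq:insertion}, so Proposition~\ref{prop:insertion} bounds
  $V(S \cup X_1 \cup \dots \cup X_N)$. Let $\varepsilon \to 0$ and apply Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Iterated Attachment}
We will need to attach sets to sets that were themselves attached.

\begin{definition}[Hierarchies]
  A \emph{hierarchy} is a finite or countable family of nonempty subsets of a metric
  space, called \emph{pieces}. Each piece $Y$ has an integer \emph{generation}
  $k(Y) \ge 0$ and a \emph{radius} $r_Y \ge 0$. Exactly one piece has generation $0$, and its
  radius is $0$. Every other piece $Y$ has a \emph{parent} $Y'$ with $k(Y') < k(Y)$ and
  $d(Y, Y') \le r_Y$. The \emph{weight} of a piece is $w(Y) = V(Y) + r_Y^n$.
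\end{definition}

\begin{proposition}\label{prop:iterated}
  For every $q > 1$ there is a constant $C(n, q)$ such that the union $X$ of any
  hierarchy satisfies
  \begin{equation*}
    V(X) \le C(n, q)\sum_Y q^{k(Y)}w(Y).
  \end{equation*}
\end{proposition}
\begin{proof}
  Every piece has finitely many ancestors, so by Lemma~\ref{lem:basic}(a) we may
  assume that the hierarchy is finite. Let $\widehat{Y}$ be the union of $Y$ and its
  descendants. Theorem~\ref{thm:attachment} gives
  \begin{equation*}
    V(\widehat{Y}) + r_Y^n \le C_0 w(Y) + C_0\sum_{Z \text{ child of } Y}\big(V(\widehat{Z}) + r_Z^n\big).
  \end{equation*}
  If $h(Y) \le k(Y)$ is the number of strict ancestors of $Y$, iteration yields
  \begin{equation}\label{eq:depth}
    V(X) \le \sum_Y C_0^{h(Y) + 1}w(Y).
  \end{equation}

  Now choose an integer $J$ with $q^J \ge C_0$, and cut the link between a piece and its
  parent whenever their values of $\lfloor k/J \rfloor$ differ. This divides the pieces into
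  clusters of depth less than $J$. By~\eqref{eq:depth}, the union of a cluster has layout
  volume at most $C_0^J$ times the total weight of its pieces. These unions form a new
  hierarchy, in which a cluster has generation $\lfloor k/J \rfloor$ and the radius of its top
  piece. A second application of~\eqref{eq:depth} gives
  \begin{equation*}
    V(X) \le (C_0^J + 1)\sum_Y C_0^{\lfloor k(Y)/J \rfloor + 1}w(Y)
    \le C_0(C_0^J + 1)\sum_Y q^{k(Y)}w(Y). \qedhere
  \end{equation*}
\end{proof}

As a first application, a compact Ahlfors regular metric space with big pieces of
Lipschitz images, in the sense of~\cite{DavSem93,BatHydSch23}, is a single Lipschitz
image of a compact subset of $\bbRn$.

\begin{corollary}
  Let $X$ be a compact metric space of diameter $1$ with a Borel measure $\sigma$, and let
  $c \ge 1$. Assume that every ball $B_r[x]$ with $0 < r \le 1$ has measure at most $cr^n$ and
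  contains a closed set $A(x, r)$ with $\sigma(A(x, r)) \ge r^n/c$ and $V(A(x, r)) \le cr^n$.
  Then $V(X)$ is bounded in terms of $n$ and $c$.
\end{corollary}
\begin{proof}
  We construct closed sets $F_0 \subseteq F_1 \subseteq \cdots$, starting with $F_0 = A(x_0, 1)$ for some
  $x_0$, and write $u_k = \sigma(X \setminus F_k)$. For $x \notin F_{k-1}$ put $\rho(x) = d(x, F_{k-1})/2$. By
  the $5r$-covering lemma there are finitely many disjoint balls $B_{\rho_i}[x_i]$, with
  $\rho_i = \rho(x_i)$, such that $\sum_i \rho_i^n \ge u_{k-1}/(2 \cdot 5^n c)$. Let $F_k$ be the union
  of $F_{k-1}$ and the sets $A(x_i, \rho_i)$. These sets are disjoint and miss $F_{k-1}$, so
  \begin{equation*}
    \sum_i \rho_i^n \le cu_{k-1}
    \quad\text{and}\quad
    u_k \le (1 - \eta)u_{k-1},\qquad \eta = \frac{1}{2 \cdot 5^n c^2}.
  \end{equation*}
  Take $F_0$ as the piece of generation $0$, and the sets $A(x_i, \rho_i)$ as the pieces of
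  generation $k$, with radii $3\rho_i$. Proposition~\ref{prop:iterated}, with
  $1 < q < 1/(1 - \eta)$, bounds $V(\bigcup_k F_k)$. This union has full measure and is
  therefore dense, so Lemma~\ref{lem:basic}(c) applies.
\end{proof}

\section{The Frostman-type Theorem}
We now compare the layout volume with the proportion of a measure that can be
covered at a fixed cost.

\begin{definition}[Patches]
  Let $X$ be a nonempty metric space and $s > 0$. An \emph{$s$-patch} is a set $A \subseteq X$
  with $V(A) \le s^n$. We write
  \begin{equation*}
    \delta(X, s) = \inf_\mu\ \max\{\mu(A) \mid A \text{ is an $s$-patch}\},
  \end{equation*}
  where $\mu$ ranges over the finitely supported probability measures on $X$.
\end{definition}

The proof below covers $X$ by independent random sets. Using each of them in full
would cost a factor $\log \#X$. We instead keep only the part of each layout that lies
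near points not yet covered, and attach it to what is already there. The expected
volume of that part decays geometrically.

\begin{theorem}[Frostman-type Theorem for Lipschitz Images]\label{thm:main}
  Let $X$ be a nonempty bounded metric space, and let $s > 0$ satisfy $s \ge \diam X$. Then
  \begin{equation*}
    \frac{2^{-n}s^n}{\delta(X, s)} \le \max\{V(X), s^n\} \le \frac{Cs^n}{\delta(X, s)},
  \end{equation*}
  where $C$ depends only on $n$. In particular, $X$ is a Lipschitz image of a subset of
  ${[0,1]}^n$ if and only if $\delta(X, s) > 0$.
\end{theorem}
\begin{proof}
  A cube of side $t \ge s$ is covered by at most ${(2t/s)}^n$ cubes of side $s$. A layout of
  side $t$ thus divides $X$ into at most that many $s$-patches, which proves the first
  inequality.

  For the second, assume that $\delta = \delta(X, s) > 0$. Since $\delta \le 1$, it suffices to bound
  $V(X)$. Passing to a nonempty subset of $X$ does not decrease $\delta$, so by
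  Lemma~\ref{lem:basic}(a) we may assume that $X$ is finite.

  The first step is to construct the random sets. By the minimax theorem for finite
  games, there is a random nonempty $s$-patch that contains each point of $X$ with
  probability at least $\delta$. Let $A$ be the union of $M = \lceil 1/\delta \rceil$ independent copies
  of it. Then
  \begin{equation*}
    \forall x \in X,\quad \bbP(x \notin A) \le e^{-1}.
  \end{equation*}
  Since $\diam X \le s$, arranging $M$ cubes of side $s$ in a grid with gaps of width $s$ gives
  a layout of $A$ of side $S = 2\lceil M^{1/n} \rceil s$. Note that $s \le S$ and $S^n \le Cs^n/\delta$. For
  each possible value of $A$, fix one such layout. Let $A_0, A_1, \dots$ be independent
  copies of $A$, with layouts $g_0, g_1, \dots$, and put $U_k = A_0 \cup \dots \cup A_k$. Almost
  surely $U_k = X$ for all large $k$.

  The second step is to build a hierarchy. Its piece of generation $0$ is $A_0$. For
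  $k \ge 1$ we divide $A_k \setminus U_{k-1}$ into pieces of generation $k$ as follows. Among the
  points not yet assigned, take a point $x$ for which $r = d(x, U_{k-1})$ is largest. Let
  $Y$ consist of all unassigned points $x'$ with $|g_k(x') - g_k(x)| < r$, and set $x_Y = x$
  and $r_Y = r$. Repeat until all points are assigned. The parent of $Y$ is the piece
  containing a point of $U_{k-1}$ nearest to $x_Y$. We have $0 < r_Y \le s$ and
  \begin{equation}\label{eq:weight}
    w(Y) \le (2^n + 1)r_Y^n.
  \end{equation}

  The third step is to estimate the radii in generation $k \ge 1$. Distinct pieces $Y$ and
  $Z$ of this generation satisfy $|g_k(x_Y) - g_k(x_Z)| \ge \max\{r_Y, r_Z\}$. Hence the open
  cubes
  \begin{equation*}
    Q_Y = B_{r_Y/2}(g_k(x_Y))
  \end{equation*}
  are disjoint. They have volumes $r_Y^n$, and they lie in the cube $Q$ of side $2S$ that is
  concentric with the cube of the layout $g_k$. For $z \in Q$, let $\pi(z)$ be a point of $A_k$
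  that minimizes $|g_k(\cdot) - z|$, with ties broken by a fixed order on $X$. Both $Q$ and
  the Borel map $\pi$ depend only on $A_k$. If $z \in Q_Y$, then
  \begin{equation*}
    d(\pi(z), x_Y) \le |g_k(\pi(z)) - g_k(x_Y)| \le 2|z - g_k(x_Y)| < r_Y = d(x_Y, U_{k-1}),
  \end{equation*}
  and therefore $\pi(z) \notin U_{k-1}$. Since $U_{k-1}$ is independent of $A_k$, we conclude
  that
  \begin{equation}\label{eq:decay}
    \bbE\Big[\sum_{k(Y) = k} r_Y^n \Bigm| A_k\Big]
    \le \int_Q \bbP\big(\pi(z) \notin U_{k-1} \bigm| A_k\big)\,dz \le {(2S)}^n e^{-k}.
  \end{equation}

  Finally, the union of the hierarchy is almost surely $X$. Apply
  Proposition~\ref{prop:iterated} with $q = 2$ and take expectations.
  By~\eqref{eq:weight} and~\eqref{eq:decay},
  \begin{equation*}
    V(X) \le CS^n\sum_{k \ge 0}{(2/e)}^k \le \frac{Cs^n}{\delta}. \qedhere
  \end{equation*}
\end{proof}

\begin{remark}
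  For $n = 1$ and finite $X$, the number $V(X)$ is the length of a shortest Hamiltonian
  path. In that case the theorem also follows from Bird's allocation of the cost of
  a minimum spanning tree~\cite{Bir76}.
\end{remark}

\subsection{Images of Unbounded Sets}
Applying the theorem at a rapidly decreasing sequence of scales gives a
qualitative statement, in which no uniformity is assumed.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
  For a complete separable metric space $X$, exactly one of the following holds.
  \begin{enumerate}[(a)]
  \item $X$ is a Lipschitz image of a subset of $\bbRn$.
  \item $X$ carries a purely $n$-unrectifiable Borel probability measure.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Call a set \emph{small} if it is a countable union of sets of finite layout volume.
  Then (a) holds if and only if $X$ is small. One direction follows by dividing $\bbRn$
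  into cubes. For the other, write $X$ as a disjoint union of sets $X_k$ with
  $V(X_k) < \infty$, and place a layout of $X_k$ at distance at least
  $\diam(X_1 \cup \dots \cup X_k)$ from all the earlier ones. By Lemma~\ref{lem:basic}(c), a
  small space does not satisfy (b).

  Assume that $X$ is not small. The union of all small open sets is small, because $X$
  is separable. Its complement $Z$ is therefore nonempty. If an open set $W$ meets $Z$,
  then $V(W \cap Z) = \infty$, since otherwise $W$ would be small. Consequently, for $p \in Z$,
  $0 < \rho \le 1$ and an integer $k \ge 1$, Theorem~\ref{thm:main} gives
  $\delta(Z \cap B_\rho(p), 2k) = 0$.

  We define a random sequence $p_0, p_1, \dots$ in $Z$, each term taking finitely many
  values, and numbers $\rho_k > 0$. Fix $p_0 \in Z$ and $\rho_0 = 1$. For each possible value $p$ of
  $p_{k-1}$, choose a finitely supported probability measure $\nu_{k,p}$ on
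  $Z \cap B_{\rho_{k-1}/2}(p)$ that gives mass at most $1/k$ to every $2k$-patch. Given
  $p_{k-1} = p$, draw $p_k$ from $\nu_{k,p}$. Choose $\rho_k \le \rho_{k-1}/2$ so small that distinct
  atoms of any one of the measures $\nu_{k,p}$ are at least $4\rho_k$ apart. The sequence
  converges to a point $p_\infty$ with $d(p_k, p_\infty) \le \rho_k$. Let $\mu$ be the law of $p_\infty$.

  Let $A$ be closed, with $V(A) \le k^n$. Let $A'$ be the set of atoms $x$ of $\nu_{k,p}$ for
  which there is a point $a_x \in A$ with $d(x, a_x) \le \rho_k$. For $x, x' \in A'$ we have
  $d(x, x') \le 2d(a_x, a_{x'})$. Hence $A'$ is a $2k$-patch, and $\nu_{k,p}(A') \le 1/k$. If
  $p_{k-1} = p$ and $p_\infty \in A$, then $p_k \in A'$. Thus $\mu(A) \le 1/k$. Letting $k \to \infty$ shows
  that $\mu$ is purely $n$-unrectifiable.
\end{proof}

\section{Explicit Criteria}
Throughout this section $n \ge 2$ and $\alpha = 1 - 1/n$.

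\begin{definition}[Critical Energy]
  Consider a finite tree with root $o$, positive edge lengths, and the path metric. For
  a vertex $v$, let $T_v$ consist of $v$ and its descendants, and for $v \ne o$ let $\ell_v$ be the
  length of the edge from $v$ to its parent. The \emph{energy} of a probability
  measure $\mu$ on the vertices is
  \begin{equation*}
    E(\mu) = \sum_{v \ne o}\ell_v\,{\mu(T_v)}^\alpha.
  \end{equation*}
  If $T$ is a real tree with root $o$ and $\mu$ is finitely supported, we compute $E(\mu)$ in
  the finite tree spanned by $o$ and $\supp\mu$. Equivalently,
  $E(\mu) = \int_T {\mu(T_x)}^\alpha\,dx$, where $T_x = \{y \mid x \in [o, y]\}$ and $dx$ is length.
  We write $G(T)$ for the supremum of $E(\mu)$ over all finitely supported probability
  measures on $T$.
\end{definition}

The energy is a lower bound for the side of a layout, up to the height of the tree.

\begin{lemma}\label{lem:lower}
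  In a finite rooted tree,
  $E(\mu) \le {V(\supp\mu)}^{1/n} + \max_{y \in \supp\mu} d(o, y)$.
\end{lemma}
\begin{proof}
  Delete the vertices with $\mu(T_v) = 0$, and let $g$ be an optimal layout of $\supp\mu$. Let
  $W_v$ be the union, over $y \in T_v \cap \supp\mu$, of the closed cubes with center $g(y)$ and
  side $d(v, y)$. Put $t_v = {(\vol W_v)}^{1/n}$.

  If $v$ is a child of $u$, then $W_v + {[-\ell_v/2, \ell_v/2]}^n \subseteq W_u$. For different
  children these sets are disjoint, because points $y$, $y'$ below different children
  satisfy $|g(y) - g(y')| \ge d(u, y) + d(u, y')$. The Brunn--Minkowski inequality gives
  $t_u^n \ge \sum_v {(t_v + \ell_v)}^n$, where $v$ runs over the children of $u$. By H\"older's
  inequality,
  \begin{equation*}
    {\mu(T_u)}^\alpha t_u \ge \sum_v {\mu(T_v)}^\alpha (t_v + \ell_v).
  \end{equation*}
  Summing over $u$ yields $E(\mu) \le t_o$. The set $W_o$ lies in a cube whose side is the
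  right-hand side of the claim.
\end{proof}

In the other direction, Theorem~\ref{thm:main} allows us to discard half of the
measure.

\begin{lemma}\label{lem:half}
  In a finite rooted tree, there is $A \subseteq \supp\mu$ with $\mu(A) \ge 1/2$ and
  ${V(A)}^{1/n} \le CE(\mu)$.
\end{lemma}
\begin{proof}
  We may assume that $E(\mu) > 0$. List the atoms in depth-first order, and assign to them
  consecutive subintervals of $[0, 1]$ whose lengths are their masses. Each $T_v$ then
  corresponds to an interval $I_v$ of length $\mu(T_v)$. Interleaving binary digits gives a
  measure preserving map ${[0,1]}^n \to [0, 1]$, under which the dyadic cubes of side $2^{-k}$
  correspond, up to null sets, to the $2^n$-adic intervals of length $2^{-nk}$. By
  composition we obtain a map $f: {[0,1]}^n \to \supp\mu$ that sends Lebesgue measure to $\mu$.

  Let $\mathcal{Q}_v$ be the family of cubes corresponding to the maximal $2^n$-adic
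  subintervals of $I_v$. Their sides are at most ${\mu(T_v)}^{1/n}$, and there are at most
  $2^{n+1}$ of each side. Since $n \ge 2$, their total surface area is at most
  $C{\mu(T_v)}^\alpha$. The measure
  \begin{equation*}
    \nu = \sum_{v \ne o}\ell_v\sum_{Q \in \mathcal{Q}_v}\mathcal{H}^{n-1}|_{\partial Q},
  \end{equation*}
  where $\mathcal{H}^{n-1}$ is surface measure, therefore has mass at most $CE(\mu)$. Let
  $M\nu(y)$ be the supremum of $\nu(B_r[y])/{(2r)}^n$ over $r > 0$. After removing a null set
  from ${[0,1]}^n$, no point lies on the boundary of a dyadic cube, and $f(y) \in T_v$ holds
  exactly when $y$ lies in a cube of $\mathcal{Q}_v$.

  Take two of the remaining points $y$ and $y'$. The distance $d(f(y), f(y'))$ is the sum of
  $\ell_v$ over those $v$ for which $T_v$ contains exactly one of $f(y)$ and $f(y')$. Suppose that
  it contains $f(y)$. Then some $Q \in \mathcal{Q}_v$ contains $y$ but not $y'$, and the distance
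  $\rho_v$ from $y$ to $\partial Q$ satisfies $0 < \rho_v \le |y - y'|$. One whole face of the cube
  $B_{\rho_v}[y]$ lies in $\partial Q$, and this face has area ${(2\rho_v)}^{n-1}$. Summing over such
  vertices $v$, we get
  \begin{equation*}
    \sum_{v:\ r/2 < \rho_v \le r}\ell_v \le \frac{\nu(B_r[y])}{r^{n-1}} \le 2^n r\,M\nu(y).
  \end{equation*}
  Add these inequalities over $r = 2^{-k}|y - y'|$, $k \ge 0$, and exchange the roles of $y$ and
  $y'$. The result is
  \begin{equation*}
    d(f(y), f(y')) \le 2^{n+1}|y - y'|\,(M\nu(y) + M\nu(y')).
  \end{equation*}
  By the weak type inequality for the maximal function, $M\nu \le CE(\mu)$ on a subset $D$ of
  the remaining points with $\vol D \ge 1/2$. Then $f$ is $CE(\mu)$-Lipschitz on $D$, and
  $A = f(D)$ has $\mu(A) \ge \vol D$.
\end{proof}

\begin{theorem}[Real Trees]\label{thm:tree}
  For $n \ge 2$, every rooted real tree $T$ satisfies
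  \begin{equation*}
    \tfrac{1}{2}G(T) \le {V(T)}^{1/n} \le CG(T).
  \end{equation*}
  In particular, a complete real tree is a Lipschitz image of ${[0,1]}^n$ if and only if
  $G(T) < \infty$.
\end{theorem}
\begin{proof}
  The first inequality follows from Lemma~\ref{lem:lower}, since
  $\diam T \le {V(T)}^{1/n}$. Dirac measures show that $\diam T \le 2G(T)$, so for the second we
  may assume that $0 < G(T) < \infty$. Lemma~\ref{lem:half} gives $\delta(T, s) \ge 1/2$ for
  $s = CG(T)$, with $C \ge 2$, and Theorem~\ref{thm:main} applies. The last statement follows
  from Lemma~\ref{lem:basic}(e).
\end{proof}

\subsection{General Metric Spaces}
Since Theorem~\ref{thm:main} tests one measure at a time, a different tree may be
used for each measure. This extends the upper bound to all bounded metric spaces.

\begin{theorem}[Entropy Criterion]\label{thm:entropy}
  Let $n \ge 2$, and let $X$ be a metric space of diameter $\Delta \in (0, \infty)$. Let $N(r)$ be the
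  least number of sets of diameter at most $r$ that cover $X$, and let
  \begin{equation*}
    \mathcal{F}(X) = \sup_\mu \int_X\int_0^\Delta {\mu(B_r[x])}^{-1/n}\,dr\,d\mu(x),
  \end{equation*}
  where $\mu$ ranges over the finitely supported probability measures. Then
  \begin{equation*}
    {V(X)}^{1/n} \le C\mathcal{F}(X) \le C\int_0^\Delta {N(r)}^{1/n}\,dr.
  \end{equation*}
  If $X$ is ultrametric, then also $\mathcal{F}(X) \le 3{V(X)}^{1/n}$.
\end{theorem}
\begin{proof}
  If $X$ is partitioned into $N(r)$ sets $P$ of diameter at most $r$, then
  $\int {\mu(B_r[x])}^{-1/n}\,d\mu(x) \le \sum_P {\mu(P)}^\alpha \le {N(r)}^{1/n}$. This proves the second
  inequality.

  For the first, assume that $\mathcal{F}(X) < \infty$ and fix $\mu$. Let $\xi_1, \xi_2, \dots$ be
  independent with law $\mu$, and put
  \begin{equation*}
    S_k = \{\xi_i \mid i \le 4^{nk}\},\qquad e_k(x) = d(x, S_k),\qquad
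    R = \sum_{k \ge 0}4^k\int e_k\,d\mu.
  \end{equation*}
  We have $\bbP(e_k(x) > r) = {(1 - \mu(B_r[x]))}^{4^{nk}}$, and
  $\sum_k 4^k\exp(-t4^{nk}) \le Ct^{-1/n}$ for $0 < t \le 1$. Therefore $\bbE R \le C\mathcal{F}(X)$.

  Almost surely $S_K = \supp\mu$ for some $K$. Form a tree whose $k$-th level is a copy of $S_k$,
  for $0 \le k \le K$. Join each $v \in S_k$, $k \ge 1$, to a nearest point of $S_{k-1}$ by an edge of
  length $\ell_v = e_{k-1}(v)$, and put $\mu$ on level $K$. For $x \in \supp\mu$, let $x_k$ be its
  ancestor on level $k$, and let $D_k = d(x, x_k)$, measured in $X$. Then $D_K = 0$ and
  \begin{equation*}
    \ell_{x_k} \le D_k + e_{k-1}(x),\qquad D_{k-1} \le 2D_k + e_{k-1}(x).
  \end{equation*}
  The second inequality gives $\sum_k 4^kD_k \le 2\sum_k 4^ke_k(x)$, and the first then gives
  $\sum_k 4^k\ell_{x_k} \le 6\sum_k 4^ke_k(x)$. Using $t^\alpha \le 4^k(t + 4^{-nk})$ on level $k$, we find
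  that the energy of $\mu$ in this tree is at most
  \begin{equation*}
    6R + \sum_{k \ge 1}4^k\,4^{-nk}\sum_{i \le 4^{nk}}e_{k-1}(\xi_i).
  \end{equation*}
  Here $e_{k-1}(\xi_i) = 0$ for $i \le 4^{n(k-1)}$, and the other $\xi_i$ are independent of $S_{k-1}$.
  The expectation of this bound is thus at most $10\,\bbE R$, so some outcome has energy
  at most $C\mathcal{F}(X)$. Contract its edges of length zero, which does not change the
  energy. The natural map from the vertices to $X$ is $1$-Lipschitz, so
  Lemma~\ref{lem:half} provides a $C\mathcal{F}(X)$-patch of measure at least $1/2$. Since $\mu$ was
  arbitrary and $\mathcal{F}(X) \ge \Delta$, Theorem~\ref{thm:main} gives the first inequality.

  Finally, let $X$ be ultrametric and fix $\mu$. The pairs $(B, r)$, where $0 \le r \le \Delta$ and $B$ is
  a closed ball of radius $r$ in $\supp\mu$, form a tree rooted at $r = \Delta$. With length
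  element $dr/2$, it has height $\Delta/2$, and its leaves are isometric to $\supp\mu$. The energy
  of $\mu$ is $\frac{1}{2}\int_0^\Delta\sum_B {\mu(B)}^\alpha\,dr$, which is half of the double integral
  defining $\mathcal{F}(X)$. By Lemma~\ref{lem:lower}, that integral is at most
  $2{V(X)}^{1/n} + \Delta \le 3{V(X)}^{1/n}$.
\end{proof}

\section{Quasi-Inverses on Hadamard Spaces}
We can now answer the question from the introduction for nonpositively curved
spaces.

\begin{theorem}[Existence of Quasi-Inverses]\label{thm:newton}
  Let $\bbM$ be a nonempty Hadamard space.
  \begin{enumerate}[(a)]
  \item There is an inversely compatible map $\bbM \times \bbM \to \bbRn$ if and only if $\bbM$ is
    separable and carries no purely $n$-unrectifiable Borel probability measure.
  \item There is a bounded one if and only if $\delta(\bbM, s) > 0$ for some finite
    $s > \diam\bbM$.
  \item If $\bbM$ is a real tree, with any choice of root, and $n \ge 2$, there is a bounded
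    one if and only if $G(\bbM) < \infty$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Lipschitz images of $\bbRn$ are separable, and Lipschitz maps from subsets of $\bbRn$ to
  $\bbM$ extend to $\bbRn$. The three parts therefore follow from
  Proposition~\ref{prop:quasi-inverse} together with Theorems~\ref{thm:dichotomy},
  \ref{thm:main} and~\ref{thm:tree}, respectively.
\end{proof}

The next example is the infinite counterpart of the tree considered
in~\cite[Section~6]{Pin25}.

\begin{example}
  Let $n \ge 2$. Let $\bbM$ be the completion of the rooted binary tree whose $2^k$ edges on
  level $k \ge 1$ have length $\ell_k > 0$, where $\sum_k \ell_k < \infty$. This is a compact Hadamard
  space. It has an inversely compatible map with values in $\bbRn$ if and only if
  \begin{equation}\label{eq:binary}
    \sum_{k \ge 1}2^{k/n}\ell_k < \infty.
  \end{equation}

  Indeed, by H\"older's inequality level $k$ contributes at most $2^{k/n}\ell_k$ to any energy.
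  Hence~\eqref{eq:binary} implies $G(\bbM) < \infty$, and Theorem~\ref{thm:newton}(c) applies.
  Conversely, a Lipschitz image of $\bbRn$ is a countable union of closed sets of finite
  layout volume. By Baire's theorem, applied to the compact set of ends, one of these
  sets contains all the ends below some vertex $v$, say on level $j$. For $K > j$, choose one
  end below each descendant of $v$ on level $K$, and let $\mu$ be uniform on these ends. Then
  $E(\mu) \ge \sum_{k=j+1}^K 2^{(k-j)/n}\ell_k$, while Lemma~\ref{lem:lower} bounds $E(\mu)$
  independently of $K$.

  Thus a quasi-inverse exists for $\ell_k = 2^{-k/n}k^{-2}$, but not for $\ell_k = 2^{-k/n}k^{-1}$.
  Both trees have box dimension $n$ and $n$-dimensional Hausdorff measure zero. For
  $\ell_k = k^{-2}$, condition~\eqref{eq:binary} fails for every $n$.
\end{example}

\section{Conclusions and Limitations}
Covering a bounded metric space by one Lipschitz image of a subset of a cube is, up
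to a constant, no harder than covering half of each probability measure on it. For
general spaces this criterion still refers to Lipschitz maps. We have turned it into
a two-sided explicit formula only for real trees and ultrametric spaces. The
condition $\mathcal{F}(X) < \infty$ is not necessary in general, since it fails for the cube itself.
The constants have not been optimized. Outside Hadamard spaces our maps are defined
on subsets of $\bbRn$, and extending them requires further assumptions on the target.

For Newton-type methods, Theorem~\ref{thm:newton} determines the Hadamard spaces on
which the algebraic setup of~\cite{Pin25} exists. It does not produce a Newton
differential for a prescribed equation. It also does not treat the stronger form of
inverse compatibility that is assumed in the Kantorovich-type theorem of that paper.

\end{document}
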